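\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{color}
\usepackage{framed}
\definecolor{shadecolor}{gray}{0.9}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tq}{\tilde q}
\begin{document}

\title{\textsc{Planning with Frozen Beliefs: A Short Proof that Dynamic Programming Approximates Optimal Bayesian Exploration}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A curious agent can plan cheaply by pretending that its beliefs will never change. How wrong are the values it computes? We give a short proof of the answer stated by Sun, Gomez and Schmidhuber, with explicit constants.
\end{abstract}

\section{Introduction}

An agent wants to learn the transition probabilities of a finite Markov decision process (MDP), and values each action by the information it leads to. An exact plan has to anticipate every belief the agent may come to hold. It is much cheaper to freeze the present belief and apply ordinary dynamic programming (DP). This raises a question:

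\begin{quote}
\emph{How close are the values computed from a frozen belief to the optimal ones?}
\end{quote}

The main theorem of Sun, Gomez and Schmidhuber \cite[Propositions 5 and 6]{SGS} answers it in two parts. If every state-action pair has total Dirichlet count at least $c$, the absolute error is $O(c^{-2})$. If the environment is connected and the agent follows the DP values, then almost surely $c\to\infty$ and the relative error is $O(c^{-1})$.

We derive both parts from a single estimate. The idea is to ask how much one observation changes the \emph{frozen} values, whereas \cite{SGS} asks how much it changes the optimal ones. The frozen values belong to a finite MDP, and an observation alters just one row of that MDP. No expansion over trajectories is then needed. The proof uses only textbook facts about contractions, the Dirichlet distribution and the digamma function, and the strong law of large numbers.

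Section 2 recalls optimal exploration and fixes the notation; Section 3 states and proves the theorem (Propositions \ref{prop-abs} and \ref{prop-rel}); Section 4 compares the argument with earlier work; Section 5 concludes.

\section{Preliminaries}

The framework of this section is that of \cite{SGS}. Logarithms are natural, and $\Vert\cdot\Vert$ is the maximum norm.

\subsection{Optimal Bayesian Exploration}

The agent has a prior density for an unknown $\Theta$, and a model $p(o|ha;\theta)$ of the observation $o$ that follows history $h$ and action $a$. When $h$ grows to $h'$, it gains the information $g(h'\Vert h)=KL(p(\theta|h')\Vert p(\theta|h))$. The expected gain of an action is $g(a\Vert h)=\E_{o|ha}\,g(hao\Vert h)$. For $0\le\gamma\le1$, the \emph{curiosity Q-values} are defined by $q^0=0$ and
\[
q^{\tau}(h,a)=g(a\Vert h)+\gamma\,\E_{o|ha}\max_{a'}q^{\tau-1}(hao,a').
\]
The maxima are assumed to be attained, as they are for finitely many actions. For completeness we recall why these values are optimal \cite[Proposition 1]{SGS}.

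\begin{proposition}\label{prop-opt}
Let a policy produce actions $a_0=a,a_1,\ldots$ and histories $h_0=h,h_1,\ldots$. The largest possible value of $\E\sum_{t<\tau}\gamma^tg(a_t\Vert h_t)$ is $q^\tau(h,a)$, attained by maximizing $q^k$ whenever $k<\tau$ steps remain. For $\gamma=1$ this objective equals $\E\,g(h_\tau\Vert h)$.
\end{proposition}

\begin{shaded}
\begin{proof}
Use induction on $\tau$. The first term of the sum is $g(a\Vert h)$. Given $h_1$, the rest has expectation at most $\gamma\max_{a'}q^{\tau-1}(h_1,a')$, with equality for the stated policy. For the last claim, $\Theta$ has density $p(\theta|h_t)$ given $h_t$, so
\[
\E\,g(h_\tau\Vert h)=\E\log\frac{p(\Theta|h_\tau)}{p(\Theta|h_0)}
=\sum_{t<\tau}\E\log\frac{p(\Theta|h_{t+1})}{p(\Theta|h_t)}
=\sum_{t<\tau}\E\,g(a_t\Vert h_t).
\]
The sum may be split because each logarithm has integrable negative part.\qed
\end{proof}
\end{shaded}

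\subsection{Finite Markovian Environments with Dirichlet Priors}

From now on there are $S\ge2$ states and $A$ actions, and $0\le\gamma<1$. (With one state, all gains are zero.) For each pair $x=(s,a)$, the agent holds an independent belief $Dir(\alpha_x)$ about the law of the next state, where $\alpha_x\in(0,\infty)^S$. Write
\[
|\alpha_x|=\sum_{s'}\alpha_{x,s'},\qquad
p_\alpha(s'|x)=\frac{\alpha_{x,s'}}{|\alpha_x|},\qquad
c_\alpha=\min_x|\alpha_x|.
\]
The expected gain of trying $x$ is the mutual information between that law and one sample from it. It equals $r_\alpha(x)=g(\alpha_x)$, where, with $H$ the Shannon entropy,
\begin{equation}\label{eq-g}
g(n)=H(\E\Theta)-\E H(\Theta)\in[0,\log S],\qquad\Theta\sim Dir(n).
\end{equation}

Let $\E_x$ denote expectation over $s'\sim p_\alpha(\cdot|x)$, and let $\alpha'$ be the resulting posterior, obtained by adding $1$ to $\alpha_{x,s'}$. The optimal curiosity Q-value $q_\alpha$ and its DP approximation $\tq_\alpha$ are given by
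\begin{align}
q_\alpha(x)&=r_\alpha(x)+\gamma\,\E_x\max_{a'}q_{\alpha'}(s',a'),\label{eq-q}\\
\tq_\alpha(x)&=r_\alpha(x)+\gamma\,\E_x\max_{a'}\tq_{\alpha}(s',a').\label{eq-tq}
\end{align}
Each right side is a $\gamma$-contraction on bounded functions of $(\alpha,x)$. So each equation has a unique bounded solution, which is the limit of the iterates started at $0$ and takes values in $[0,\frac{\log S}{1-\gamma}]$. For Eq.~\ref{eq-q} the iterates are the values $q^\tau$ of Proposition \ref{prop-opt}. Hence $q_\alpha$ is their infinite horizon limit, and it dominates the discounted value of every policy.

\section{Approximating Optimal Exploration by Dynamic Programming}

We follow the effect of a single observation, first on the gain and then on $\tq_\alpha$. This bounds $q_\alpha-\tq_\alpha$. The true environment enters only in the last subsection.

\subsection{Effect of One Observation on the Expected Gain}

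A rare outcome can raise $g$ by a large factor. However, no outcome can lower it by much, and it does not rise on average. Its mean absolute change is therefore small.

\begin{lemma}\label{lem-g}
Let $n\in(0,\infty)^S$, $N=\sum_in_i$ and $p_i=n_i/N$. Obtain $n'$ by adding $1$ to a coordinate of $n$ drawn from $p$. Then
\begin{enumerate}
\item[a)] $0<g(n)\le(S-1)/N$,
\item[b)] $\E\,g(n')\le g(n)$,
\item[c)] $\E\,|g(n')-g(n)|\le2g(n)/N$.
\end{enumerate}
\end{lemma}

\begin{shaded}
\begin{proof}
a) Positivity follows from Eq.~\ref{eq-g} and the strict concavity of $H$. Since $\log u\le u-1$ and $\operatorname{Var}\Theta_i=p_i(1-p_i)/(N+1)$,
\[
g(n)=\sum_i\E\Big[\Theta_i\log\frac{\Theta_i}{p_i}\Big]
\le\sum_i\frac{\operatorname{Var}\Theta_i}{p_i}=\frac{S-1}{N+1}.
\]

b) The posterior means of $\Theta$ and of $H(\Theta)$ average to their prior means. Apply Jensen's inequality to the first term of Eq.~\ref{eq-g}.

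c) We first show that, for every outcome,
\begin{equation}\label{eq-mono}
(N+1)\,g(n')\ge N g(n).
\end{equation}
Let $\psi$ be the digamma function. The standard moment formula $\E[\Theta_i\log\Theta_i]=p_i[\psi(n_i+1)-\psi(N+1)]$, see e.g.\ \cite{Hutter}, gives
\[
Ng(n)=\sum_if(n_i)-f(N),\qquad f(u)=u\,[\psi(u+1)-\log u].
\]
Outcome $i$ changes this quantity by $\delta(n_i)-\delta(N)$, where
\[
\delta(u)=f(u+1)-f(u)=\psi(u+1)+1-(u+1)\log(u+1)+u\log u
\]
by the recurrence $\psi(u+2)=\psi(u+1)+\frac1{u+1}$. Now $\delta'(u)=\psi'(u+1)-\log\frac{u+1}{u}\le0$, because
\[
\psi'(u+1)=\sum_{k\ge1}\frac1{(u+k)^2}
\le\sum_{k\ge1}\log\frac{(u+k)^2}{(u+k-1)(u+k+1)}=\log\frac{u+1}{u}.
\]
Here we used $y\le-\log(1-y)$ and telescoped. As $n_i\le N$, Eq.~\ref{eq-mono} follows.

Put $Z=g(n)-g(n')$. Then $Z\le g(n)/N$ by Eq.~\ref{eq-mono}, and $\E Z\ge0$ by b). Hence $\E|Z|=2\,\E\max(Z,0)-\E Z\le2g(n)/N$.\qed
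\end{proof}
\end{shaded}

\subsection{Bounding the Absolute Error}

The \emph{Q-function} of a reward $r\ge0$ and a transition kernel $p$ is the solution of $Q=r+\gamma pV$, where $V(s)=\max_aQ(s,a)$ and $(pV)(x)=\sum_{s'}p(s'|x)V(s')$. Thus $\tq_\alpha$ is the Q-function of $(r_\alpha,p_\alpha)$. The following perturbation bound is standard.

\begin{lemma}\label{lem-pert}
Let $Q$ and $Q'$ be the Q-functions of $(r,p)$ and $(r',p')$, and let $d=\max_x\frac12\sum_{s'}|p'(s'|x)-p(s'|x)|$. Then
\[
\Vert Q'-Q\Vert\le\frac{\Vert r'-r\Vert}{1-\gamma}+\frac{\gamma d\,\Vert r\Vert}{(1-\gamma)^2}.
\]
\end{lemma}

\begin{shaded}
\begin{proof}
Write $Q'-Q=(r'-r)+\gamma p'(V'-V)+\gamma(p'-p)V$. The second term has norm at most $\gamma\Vert Q'-Q\Vert$. The third has norm at most $\gamma d\Vert r\Vert/(1-\gamma)$, since $0\le V\le\Vert r\Vert/(1-\gamma)$. Rearranging gives the claim.\qed
\end{proof}
\end{shaded}

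This is enough for the first part of the theorem. Set
\[
G_\alpha=\sum_xr_\alpha(x),\qquad
w_\alpha=\frac1{c_\alpha}\min\Big\{\frac{S-1}{c_\alpha},\,G_\alpha\Big\},\qquad
C=\frac{2\gamma}{(1-\gamma)^3}.
\]
The first entry of the minimum gives the absolute error. The second will give the relative error.

\begin{proposition}\label{prop-abs}
For every $\alpha$ we have $\Vert q_\alpha-\tq_\alpha\Vert\le Cw_\alpha$. In particular, for all $s$ and $a$,
\[
|q_\alpha(s,a)-\tq_\alpha(s,a)|\le\frac{2\gamma(S-1)}{(1-\gamma)^3}\cdot\frac1{c_\alpha^2}.
\]
\end{proposition}

\begin{shaded}
\begin{proof}
Fix $\alpha$ and $x$. Lemma \ref{lem-g}a gives $\Vert r_\alpha\Vert/c_\alpha\le w_\alpha$. Also $c_{\alpha'}\ge c_\alpha$, and $\E_xG_{\alpha'}\le G_\alpha$ by Lemma \ref{lem-g}b, so
\begin{equation}\label{eq-w}
\E_xw_{\alpha'}\le w_\alpha.
\end{equation}

Passing from $\alpha$ to $\alpha'$ changes the reward and the kernel only at $x$. For the reward, $\E_x\Vert r_{\alpha'}-r_\alpha\Vert\le2\Vert r_\alpha\Vert/c_\alpha$ by Lemma \ref{lem-g}c. The new row of the kernel is a mixture of the old row and a point mass of weight $1/(|\alpha_x|+1)$, so $d\le1/c_\alpha$. By Lemma \ref{lem-pert},
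\begin{equation}\label{eq-step}
\gamma\,\E_x\Vert\tq_{\alpha'}-\tq_\alpha\Vert
\le\gamma\Big(\frac2{1-\gamma}+\frac{\gamma}{(1-\gamma)^2}\Big)w_\alpha
\le(1-\gamma)Cw_\alpha.
\end{equation}

Let $\Delta=\sup_\beta\,(\Vert q_\beta-\tq_\beta\Vert-Cw_\beta)$, taken over all positive arrays $\beta$. It is finite because $q$ and $\tq$ are bounded. Subtract Eq.~\ref{eq-tq} from Eq.~\ref{eq-q}, and use Eqs.~\ref{eq-w} and \ref{eq-step}:
\begin{align*}
|q_\alpha(x)-\tq_\alpha(x)|
&\le\gamma\,\E_x\Vert q_{\alpha'}-\tq_{\alpha'}\Vert+\gamma\,\E_x\Vert\tq_{\alpha'}-\tq_\alpha\Vert\\
&\le\gamma(\Delta+Cw_\alpha)+(1-\gamma)Cw_\alpha\\
&=\gamma\Delta+Cw_\alpha.
\end{align*}
Since $\alpha$ and $x$ were arbitrary, $\Delta\le\gamma\Delta$. Hence $\Delta\le0$.\qed
\end{proof}
\end{shaded}

\subsection{Bounding the Relative Error in Connected Environments}

Now let the agent act in a true environment, which is connected in the sense of \cite[Assumption III]{SGS}.

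\begin{description}
\item[Assumption I.] Transitions follow a fixed kernel $p(s'|s,a)$, and the chain $\bar p(s'|s)=\frac1A\sum_ap(s'|s,a)$ is irreducible.
\end{description}

Let $\alpha^t$ be the posterior after $t$ steps. Call the agent \emph{greedy} if its next action always maximizes $\tq_{\alpha^t}$ at its current state. The Dirichlet prior $\alpha^0$, the initial state and the rule for breaking ties are arbitrary.

\begin{lemma}\label{lem-visit}
Under Assumption I, a greedy agent almost surely tries every pair infinitely often. Consequently $c_{\alpha^t}\to\infty$ and $p_{\alpha^t}\to p$ almost surely.
\end{lemma}

\begin{shaded}
\begin{proof}
For each $x$, independently, draw in advance an i.i.d.\ sequence from $p(\cdot|x)$, whose $k$-th term is the outcome of the $k$-th trial of $x$. Fix a run in which the empirical frequencies of all these sequences converge to the true ones. This holds almost surely.

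Let $\Lambda$ be the set of pairs tried infinitely often, and $R\ne\emptyset$ the set of states visited infinitely often. For $x\in\Lambda$, we have $p_{\alpha^t}(\cdot|x)\to p(\cdot|x)$, this law is supported in $R$, and $r_{\alpha^t}(x)\to0$ by Lemma \ref{lem-g}a. For $x\notin\Lambda$, the vector $\alpha^t_x$ is eventually constant, so $r_{\alpha^t}(x)$ has a positive limit. Thus rewards and kernels converge. By Lemma \ref{lem-pert}, $\tq_{\alpha^t}$ converges to the Q-function $Q\ge0$ of their limits, and $Q>0$ outside $\Lambda$.

Choose $s\in R$ maximizing $V(s)=\max_aQ(s,a)$ over $R$, and choose $a$ with $(s,a)\in\Lambda$. This action is greedy at $s$ infinitely often, so it is greedy for $Q$. Its limiting reward is $0$ and its successors lie in $R$. Therefore
\[
V(s)=Q(s,a)\le\gamma V(s),
\]
and $V$ vanishes on $R$. Since $Q>0$ outside $\Lambda$, every pair whose state is in $R$ belongs to $\Lambda$. No action can then lead out of $R$. By irreducibility $R$ contains every state, and so $\Lambda$ contains every pair.\qed
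\end{proof}
\end{shaded}

It remains to compare $\tq_\alpha$ with $G_\alpha$. For any kernel $p$, choosing actions uniformly gives a chain on pairs with matrix $M_p(x,(s',a'))=p(s'|x)/A$. Define
\[
\kappa(p)=\min_{x,y}\sum_{k\ge0}\gamma^kM_p^k(x,y).
\]
The series converges uniformly in $p$, so $\kappa$ is continuous. If $\gamma>0$ and $\bar p$ is irreducible, then $\kappa(p)>0$, because $M_p^{k+1}(x,(s',a'))=\frac1A\sum_up(u|x)\,\bar p^{\,k}(s'|u)$ is positive for some $k$. We can now prove the second part of the theorem.

\begin{proposition}\label{prop-rel}
Under Assumption I, there is a constant $K$ depending only on $p$ and $\gamma$ such that a greedy agent satisfies, almost surely and for all $s$ and $a$,
\[
\limsup_{t\to\infty}\;c_{\alpha^t}\left|\frac{q_{\alpha^t}(s,a)}{\tq_{\alpha^t}(s,a)}-1\right|\le K
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac{q_{\alpha^t}(s,a)}{\tq_{\alpha^t}(s,a)}=1.
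\]
One may take $K=C/\kappa(p)$ if $\gamma>0$, and $K=0$ if $\gamma=0$.
\end{proposition}

\begin{shaded}
\begin{proof}
If $\gamma=0$, then $q_\alpha=\tq_\alpha=r_\alpha>0$. Let $\gamma>0$. Replacing the maximum in Eq.~\ref{eq-tq} by an average gives $\tq_\alpha\ge r_\alpha+\gamma M_{p_\alpha}\tq_\alpha$. Iterating,
\[
\tq_\alpha(x)\ge\sum_{k\ge0}\gamma^k(M_{p_\alpha}^kr_\alpha)(x)\ge\kappa(p_\alpha)\,G_\alpha>0.
\]
Proposition \ref{prop-abs} gives $|q_\alpha(x)-\tq_\alpha(x)|\le CG_\alpha/c_\alpha$. Hence, for every $\alpha$ and $x$,
\[
c_\alpha\left|\frac{q_\alpha(x)}{\tq_\alpha(x)}-1\right|\le\frac{C}{\kappa(p_\alpha)}.
\]
By Lemma \ref{lem-visit}, $\kappa(p_{\alpha^t})\to\kappa(p)>0$ and $c_{\alpha^t}\to\infty$ almost surely. Both claims follow.\qed
\end{proof}
\end{shaded}

\section{Related Work}

Expected information gain as the value of an experiment goes back to Lindley \cite{Lindley}, and Storck, Hochreiter and Schmidhuber \cite{Storck} used information gain to drive reinforcement learning. The results reproved here are due to Sun, Gomez and Schmidhuber \cite{SGS}, whose proof is the only earlier one we know. Besides their framework, we use their function $f$, the fact that its increments decrease, and their idea of passing to a limiting MDP in Lemma \ref{lem-visit}.

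The argument departs from theirs in four places. First, their Lemma 8 compares $q_{\alpha'}$ with $q_\alpha$ by unrolling both recursions and summing over trajectories. Comparing $\tq_{\alpha'}$ with $\tq_\alpha$ reduces this step to Eq.~\ref{eq-step} and a contraction. Second, their Lemmas 3--5 rest on a complete monotonicity theorem of Alzer \cite{Alzer} and on further integral estimates. Here one telescoping sum gives the one-sided bound of Eq.~\ref{eq-mono}, and Jensen's inequality supplies the other side. Third, maximizing the limiting value over $R$ replaces the analysis of boundary states and action gaps in their Lemma 9.

Fourth, the factor $G_\alpha$ cancels in the relative error, so no lower bound on the decay rate of $g$ is needed. This removes their Lemma 10 and also closes a gap. The proof of that lemma bounds $1/|\alpha_x|$ from below by $1/c_\alpha$, although the inequality runs the other way. Its constant also depends on the prior and vanishes for $S=2$. Proposition \ref{prop-rel} provides a constant independent of the prior, as their statement requires.

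The other ingredients are familiar. Lemma \ref{lem-pert} is a form of the simulation lemma \cite{KS}; see also \cite{CM,Whitt}. Kolter and Ng \cite{KN} use the $O(1/N)$ effect of one observation on a Dirichlet mean to compare Bayesian planning with planning in the mean MDP, for a fixed reward. Upper bounds like Lemma \ref{lem-g}a appear in \cite{KC} and, with the better constant $(S-1)/2$, in \cite{SGS}. Caron, Hicks and Mavroudis \cite{CHM} study the decay of information gain bonuses in more general models.

\section{Conclusion}

One observation changes the frozen values, on average, by $O(1/c_\alpha)$ times the largest current gain, and discounting keeps these changes from accumulating. Bounding the gains by $(S-1)/c_\alpha$ yields the absolute error $O(c_\alpha^{-2})$. Comparing them with the value of acting at random yields the relative error $O(c_\alpha^{-1})$.

\end{document}
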